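# Local parametric component detection in varying-coefficient partially linear models: oracle properties outside a thin set of sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a varying coefficient model with a fixed number of covariates and a countable list of hypotheses. Each hypothesis gives a linear combination of the coefficients a linear parametric form on an interval. One such list covers all polynomial pieces, whatever their number, location and degree. Under standard smoothness and moment conditions, and with no signal strength condition, we construct an estimator that detects each true hypothesis and is asymptotically normal, at rate $\sqrt n$ on the parametric pieces. Its asymptotic variances are no larger than those of an oracle told which hypotheses are true. The normal limits hold outside a set of sample sizes of logarithmic density zero, and we determine how small this set can be. The sum of $1/n$ over its members $n\le x$ can be made $O(\psi(x))$ whenever $\psi(x)/\log\log x\to\infty$. If the list includes constancy on every rational interval, no estimator achieves $O(\log\log x)$ for all coefficient functions. For a finite list, no exceptional set is needed.

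*AMS subject classification:* 62G08, 62G20

*Keywords:* Parametric component detection; Oracle property; Semiparametric efficiency; Logarithmic density; Varying-coefficient partially linear model

## 1. Introduction

Semiparametric regression is most useful when its parametric part is correctly located. Let $Y$ be a response, $U\in[0,1]$ an index and $X\in\mathbb R^p$ a covariate vector, and suppose that

$$E(Y\mid U=u,X=x)=x^\top\beta(u).\tag{1}$$

If some components of $\beta$ are constant, (1) is a varying-coefficient partially linear model. A constant can be estimated at rate $n^{1/2}$, against $n^{2/5}$ for a twice differentiable function. Recognizing it also reduces the variance of the other estimated coefficients.

Wang and Xia [18] obtained oracle properties for variable selection in (1). Wang and Kulasekera [17] penalized both the coefficients and their derivatives. Their Theorem 2 shows that zero coefficients and zero derivatives are estimated as zero uniformly in $u$, and that the other coefficients are asymptotically normal at rate $n^{2/5}$. Hu and Xia [8] identified constant coefficients with oracle efficiency. Cheng et al. [4] and Li, Ke and Zhang [12] treated ultra-high dimensional models, and Lu et al. [13] recently treated longitudinal data under a minimum signal condition. These papers classify a coefficient as zero, constant or varying on the whole index range.

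Structure may also be local. Kong, Bondell and Wu [10], Brooks, Zhu and Lu [1] and Yang et al. [19] select regions on which a coefficient vanishes. Mallik et al. [14] estimate the point at which a regression function leaves an unknown baseline. More generally, a coefficient may be zero on one interval, constant on a second and quadratic on a third. Infinitely many structures then compete. Even for a fixed $\beta$, false structures can be arbitrarily close to the truth, so the usual passage from consistent selection to an oracle property breaks down.

We extend Theorem 2 of [17] to any countable list of local linear hypotheses, under essentially the same regularity conditions and without separating false hypotheses from the truth. The idea is that a false hypothesis is harmless while its error is far below the noise level, and is rejected once its error is far above that level. It can therefore do damage only over a short range of $\log n$. This yields oracle properties outside a thin set of sample sizes (Theorem 1). That set can be taken empty for a finite list (Theorem 2). For infinite lists it is in general unavoidable, and our bound on its size is sharp (Theorems 3 and 4). To our knowledge, both the separation-free theorem and these thresholds are new. We keep $p$ fixed, as in [17], so the high dimensional results above are not subsumed.

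Several ingredients are classical. Our selection step is of Hodges type, and its lack of uniformity is discussed by Leeb and Pötscher [11]. Deciding among countably many hypotheses goes back to Cover [5], and topological obstructions to such decisions appear in Dembo and Peres [6]. Refitting and averaging an undersmoothed pilot are used in [7,20]. The lower bounds use randomly placed bumps [9], the argument behind the almost everywhere convolution theorem [16, Chapter 8], and the accumulation of perturbations into one fixed function; compare [2,15].

Section 2 presents the estimator and the theorems. Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

We observe independent copies $(Y_i,U_i,X_i)$, $i=1,\dots,n$, from

$$Y=X^\top\beta^*(U)+\varepsilon,\qquad E(\varepsilon\mid U,X)=0,\qquad E(\varepsilon^2\mid U,X)=\sigma^2(U).\tag{2}$$

Let $f$ be the density of $U$, and put

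$$\Gamma(u)=E(XX^\top\mid U=u),\qquad A=f\Gamma,\qquad \Omega=\sigma^2A^{-1}.$$

The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\operatorname{dist}$ refer to $L^2=L^2([0,1];\mathbb R^p)$.

A *dictionary* is a sequence of triples $(a_k,J_k,F_k)$, $k\ge1$, chosen in advance. Here $a_k\in\mathbb R^p$ is a unit vector, $J_k\subset[0,1]$ is a closed interval of positive length, and $F_k$ is a finite dimensional subspace of $C^2[0,1]$, possibly $\{0\}$. The $k$th hypothesis is the closed subspace

$$H_k=\{g\in L^2:\ a_k^\top g\text{ agrees a.e. on }J_k\text{ with a member of }F_k\}.$$

A finite dictionary is represented by repeating its entries.

The oracle knows $\mathcal T=\{k:\beta^*\in H_k\}$, and its model is $H^*=\bigcap_{k\in\mathcal T}H_k$. A *parametric component* is a number

$$\theta=\langle e,\beta^*\rangle,\qquad e=\sum_k a_k1_{J_k}\varphi_k,\quad \varphi_k\in F_k,$$

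where the sum runs over finitely many $k\in\mathcal T$. Examples are the level of a constant piece, and a coefficient or a value of a polynomial piece. The oracle variance of $\theta$ is

$$V^*(e)=\inf\{\langle b,\Omega b\rangle:\ b\in L^2,\ b-e\perp H^*\}.\tag{3}$$

For $u\in(0,1)$, let $Q^*(u)$ be the orthogonal projector onto $\{a_k:k\in\mathcal T,\ u\in\operatorname{int}J_k\}^\perp$. Its range consists of the directions that the oracle must estimate nonparametrically at $u$.

**Remark 1.** By the projection theorem, $V^*(e)=\sup_{g\in H^*}\langle e,g\rangle^2/\langle g,\Omega^{-1}g\rangle$, with $0/0=0$. For normal errors the denominator is the Fisher information of the path $\beta^*+tg$. Thus (3) is the semiparametric efficiency bound in $H^*$. This model does not impose smooth joining of two pieces that share an endpoint.

### 2.1. Selection at two scales

The endpoints of $J_1,\dots,J_m$ divide $[0,1]$ into subintervals. Let $G_m\subset L^2$ consist of the functions whose coordinates, on each subinterval, lie in the span of $F_1,\dots,F_m$ and the polynomials of degree at most $m$. Let $\Pi_m$ be the orthogonal projection onto $G_m$. Then $\Pi_mg\to g$ for every $g\in L^2$. The same scalar projection acts on each coordinate, separately on each subinterval. Hence

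$$a_k^\top\Pi_mg=a_k^\top g\ \text{ a.e. on }J_k\qquad(g\in H_k,\ k\le m).\tag{4}$$

We measure departure from $H_k$ by two seminorms, both of which vanish on $H_k$:

$$\Delta_k(g)=\min_{\varphi\in F_k}\|a_k^\top g-\varphi\|_{L^\infty(J_k)},\qquad D_{m,k}(g)=\operatorname{dist}(\Pi_mg,\,G_m\cap H_k).$$

The procedure uses an integer $m=m_n$, a threshold $\gamma_n$, a kernel $K$ and a bandwidth $h$. A quantity involving the inverse of a singular matrix is set to zero.

*Step 1.* Divide $[0,1]$ into $N$ equal cells and fit (2) by least squares, with coefficients that are linear on each cell. Denote the fit by $\tilde\beta$ for $N=\lceil n^{1/5}\rceil$ and by $\check\beta$ for $N=\lceil n^{1/3}\rceil$. On each cell $c$ of the first partition set

$$\hat\Omega=\hat\sigma_c^2\Big(\frac Nn\sum_{U_i\in c}X_iX_i^\top\Big)^{-1},$$

where $\hat\sigma_c^2$ is the mean squared residual of $\tilde\beta$ in $c$.

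*Step 2.* Select

$$\hat S=\{k\le m:\ \Delta_k(\tilde\beta)\le n^{-2/5}\log n,\ \ D_{m,k}(\check\beta)\le\gamma_nn^{-1/2}\}.\tag{5}$$

*Step 3.* Put $Z=\Pi_m\check\beta$, and regard $\hat\Sigma=\Pi_m\hat\Omega\Pi_m$ as an operator on $G_m$. Let $\hat g$ minimize $\langle Z-g,\hat\Sigma^{-1}(Z-g)\rangle$ over $G_m\cap\bigcap_{k\in\hat S}H_k$. Estimate a parametric component by $\hat\theta=\langle e,\hat g\rangle$.

*Step 4.* Given $u$, put $I_u=[u-h,u+h]\cap[0,1]$. Let $\hat P$ be the orthogonal projector onto the span of $\{a_k:k\in\hat S,\ I_u\subset J_k\}$, and let $\hat Q$ be the complementary projector. We use the version of $\hat P\hat g$ that is $C^2$ on $I_u$. Let $(\hat c,\hat d)$ be the minimizer of least norm of

$$\sum_{i=1}^n\big[Y_i-X_i^\top\{\hat P\hat g(U_i)+c+d(U_i-u)\}\big]^2K_h(U_i-u)$$

over $c,d$ in the range of $\hat Q$, where $K_h=K(\cdot/h)/h$. Set

$$\hat\beta(u)=\hat P\hat g(u)+\hat c,\qquad \hat\beta'(u)=(\hat P\hat g)'(u)+\hat d.$$

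### 2.2. Assumptions and oracle properties

We impose the following conditions.

- **C1.** The density $f$ is Lipschitz and positive on $[0,1]$.
- **C2.** The function $\beta^*$ is twice differentiable, with bounded second derivative.
- **C3.** The kernel $K$ is a bounded symmetric density supported in $[-1,1]$.
- **C4.** The matrix $\Gamma$ is Lipschitz and nonsingular on $[0,1]$, and $E(\|X\|^4\mid U=u)$ is bounded.
- **C5.** The function $\sigma^2$ is Lipschitz and positive on $[0,1]$.
- **C6.** $E\varepsilon^4<\infty$.

Apart from the boundedness and scaling of $K$ and the positivity of $\sigma^2$, these follow from the conditions of [17].

For $S\subset\{1,\dots,m\}$, let $P_S$ be the orthogonal projector onto the span of $\{a_k:k\in S\}$. Choose $C_m\ge\dim G_m$ such that, for all such $S$, all $g\in G_m$ and all $v\in\mathbb R^p$,

$$\begin{gathered}\|g\|_\infty+\operatorname{TV}(g)+\|g''\|_\infty\le C_m\|g\|_2,\qquad \|P_Sv\|\le C_m\max_{k\in S}|a_k^\top v|,\\ \operatorname{dist}\Big(g,\,G_m\cap\bigcap_{k\in S}H_k\Big)\le C_m\max_{k\in S}\operatorname{dist}(g,G_m\cap H_k).\end{gathered}\tag{6}$$

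Here TV is total variation, $g''$ is taken within subintervals, and an empty maximum is zero. Such a constant exists because, in finite dimensions, a seminorm is bounded by a multiple of any seminorm whose kernel is contained in its own. It depends only on the dictionary.

We take nondecreasing sequences $m_n,\gamma_n\to\infty$ with

$$1\le\gamma_n\le\log n\quad(n\ge3),\qquad C_{m_n}^4\le\gamma_n\quad\text{for large }n.\tag{7}$$

No unknown quantity enters (7).

Let $\mu_j=\int t^jK(t)\,dt$ and $\nu_j=\int t^jK^2(t)\,dt$, and let $M^+$ denote the Moore–Penrose inverse. For bounded nonrandom $V_n$, we write $\xi_n\approx N(0,V_n)$ if $\xi_n\to^dN(0,V)$ along every subsequence on which $V_n\to V$. A set $\mathcal E$ of sample sizes is measured by

$$\ell(\mathcal E,x)=\sum_{n\in\mathcal E,\ n\le x}\frac1n.$$

It has *logarithmic density zero* if $\ell(\mathcal E,x)=o(\log x)$.

**Theorem 1 (Local oracle properties).** *Take any dictionary, let $h\propto n^{-1/5}$, and assume (C1)–(C6) and (7). As $n\to\infty$ through all integers:*

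1. *Let $k\in\mathcal T$, and let $I$ be a closed interval in the interior of $J_k$ relative to $[0,1]$. With probability tending to one, there is $\hat\varphi\in F_k$ such that $a_k^\top\hat\beta=\hat\varphi$ and $a_k^\top\hat\beta'=\hat\varphi'$ throughout $I$. Moreover,*
$$\sup_I|a_k^\top(\hat\beta-\beta^*)|=O_p(\gamma_n^2n^{-1/2}).$$
*For every $u\in(0,1)$, $\hat\beta(u)-\beta^*(u)=O_p(\gamma_nn^{-2/5}\log n)$.*

*Furthermore, there is a nonrandom set $\mathcal E$, depending only on $\beta^*$, the dictionary and $(m_n,\gamma_n)$, with*

$$\ell(\mathcal E,x)\le15\,m_x^2\log\log x\qquad\text{for all integers }x\ge16,\tag{8}$$

*such that, as $n\to\infty$ outside $\mathcal E$:*

2. *For every parametric component, $\sqrt n(\hat\theta-\theta)\approx N(0,v_n)$ with $\limsup v_n\le V^*(e)$.*

3. *For every $u\in(0,1)$ there are nonrandom orthogonal projectors $Q_n$, with ranges contained in that of $Q^*(u)$, such that*
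$$\sqrt{nh}\,\{\hat\beta(u)-\beta^*(u)-\tfrac12h^2\mu_2Q_n\beta^{*\prime\prime}(u)\}\approx N\big(0,\ \nu_0\sigma^2(u)[Q_nA(u)Q_n]^+\big),$$
$$\sqrt{nh^3}\,\{\hat\beta'(u)-\beta^{*\prime}(u)\}\approx N\big(0,\ \nu_2\mu_2^{-2}\sigma^2(u)[Q_nA(u)Q_n]^+\big).$$

**Remark 2.** The number $v^\top[QAQ]^+v$ is the maximum of $2v^\top c-c^\top Ac$ over $c$ in the range of $Q$. The covariances in part 3 are therefore no larger than the oracle covariances, which have $Q^*(u)$ in place of $Q_n$. They can be smaller, because a false hypothesis with a negligible error may be retained.

Under a separation condition, the exceptional set disappears and the limits are exactly those of the oracle.

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that, for all large $n$, $\Delta_k(\beta^*)>2n^{-2/5}\log n$ for every $k\le m_n$ outside $\mathcal T$. This is automatic for a finite dictionary. Then parts 2 and 3 hold with $\mathcal E=\emptyset$, $v_n\to V^*(e)$ and $Q_n=Q^*(u)$.*

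### 2.3. Tuning and the size of the exceptional set

Since $m\le C_m$, conditions (7) and (8) give $\ell(\mathcal E,x)=O(\gamma_x^{1/2}\log\log x)$. In particular, $\mathcal E$ has logarithmic density zero.

The sequence $\gamma_n$ may diverge as slowly as we wish. Given $\gamma_n$, take $m_n$ to be the largest $m$ with $\max_{j\le m}C_j^4\le\gamma_n$, or $1$ if there is none. We can thus achieve

$$\ell(\mathcal E,x)=O(\psi(x))\quad\text{for any prescribed }\psi\text{ with }\psi(x)/\log\log x\to\infty.$$

This cannot be improved by any estimator, even in the simplest case of (2):

$$p=1,\qquad X\equiv1,\qquad U\sim\mathit{Unif}[0,1],\qquad\varepsilon\sim N(0,1)\text{ independent of }U.\tag{9}$$

**Theorem 3 (Sharpness).** *In model (9), no estimator $\bar\beta_n$ has the following property. For every $\beta\in C^2[0,1]$ there is a set $\mathcal E_\beta$ with $\ell(\mathcal E_\beta,x)=O(\log\log x)$ such that, under $\beta$ and as $n\to\infty$ outside $\mathcal E_\beta$,*

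*(i) $P(\bar\beta_n\text{ is constant on }I)\to1$ for every closed interval $I$ inside an open interval on which $\beta$ is constant;*

*(ii) $\bar\beta_n(u)-\beta(u)=O_p(n^{-2/5})$ for every $u\in(0,1)$.*

The implied constants may depend on $\beta$. Parts 1 and 3 of Theorem 1 imply (i) and (ii) whenever the dictionary includes constancy on all intervals with rational endpoints.

If only the parametric components are of interest, the threshold drops from $\log\log x$ to a constant.

**Theorem 4 (Parametric components alone).**

*(a) Under the assumptions of Theorem 1, omit the first inequality in (5). Then part 2 holds with $\ell(\mathcal E,x)=O(\gamma_x)$, a bound that can be made to diverge arbitrarily slowly.*

*(b) In model (9), let $\mathcal B$ be the class of $\beta\in C^2[0,1]$ such that, for some $\tau=\tau(\beta)\in[1/2,1)$, $\beta=\beta(0)$ on $[0,\tau]$ and $\beta>\beta(0)$ on $(\tau,1]$. There is no estimator $T_n$ such that, for every $\beta\in\mathcal B$,*

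$$\sqrt n\{T_n-\beta(0)\}\approx N(0,v_n),\qquad\limsup v_n\le1/\tau,$$

*outside a set $\mathcal E_\beta$ of natural density zero. In particular, $\ell(\mathcal E_\beta,x)=O(1)$ is impossible.*

Here $1/\tau$ is the asymptotic variance of the oracle that averages the responses with $U_i\le\tau$.

## 3. Examples

### 3.1. Zero and constant coefficients

Take the $2p$ hypotheses that $\beta_j$ is zero, or constant, on $[0,1]$. This is the setting of [17], and Theorem 2 applies. Part 1 with $I=[0,1]$ gives uniform sparsity. Part 3 gives normal limits in which only the block of $\Gamma$ belonging to the varying coefficients is inverted. Part 2 gives the efficiency bound for the constants; compare [3]. Oracle results for this special case are available in [8,12].

### 3.2. Polynomial pieces

Let $a_k$ range over the coordinate vectors, $J_k$ over the intervals with rational endpoints, and $F_k$ over $\{0\}$ and the spaces of polynomials of degree at most $q$, $q\ge0$. Every open interval is an increasing union of rational intervals. The oracle therefore knows the exact endpoints and degree of every polynomial piece, and there may be infinitely many pieces.

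The coefficients $4u$ and $8u(1-u)$ simulated in [17], and their coefficient that is first zero and then cubic, are now estimated at rate $\sqrt n$ inside each piece, for $n\notin\mathcal E$.

Local structure also improves the estimation of global constants. Let $p=2$, let $\beta_1^*$ be constant, and let $\beta_2^*$ vanish on an arbitrary unknown open set $O$. By Remark 1, the oracle variance for $\beta_1^*$ is at most the reciprocal of

$$\int_0^1\frac{A_{11}-A_{12}^2/A_{22}}{\sigma^2}\,du+\int_O\frac{A_{12}^2}{\sigma^2A_{22}}\,du.$$

The information in the model that treats $\beta_2$ as varying everywhere is only the first integral.

## 4. Conclusion

For fixed $p$, the oracle theorem for zero and constant coefficients extends to any countable family of local linear parametric forms, with no condition on signal strength. The price is an exceptional set of sample sizes. Its critical size is $\log\log x$ for the full oracle property, and a constant for efficient estimation of the parametric components alone. The results are asymptotic for a fixed $\beta^*$. We claim neither uniformity in $\beta^*$ nor finite sample accuracy, and (7) lets the dictionary enter only slowly.

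## Appendix

We write $m=m_n$, and $C$ denotes constants that do not depend on $n$ or $m$. The eigenvalues of $A(u)$ and $\Omega(u)$ are bounded away from zero and infinity. By Hölder's inequality,

$$E\|X\varepsilon\|^{8/3}\le\{E(\|X\|^4\varepsilon^2)\}^{2/3}(E\varepsilon^4)^{1/3}<\infty.\tag{10}$$

Define $\zeta\in G_m$ by

$$\langle g,\zeta\rangle=\frac1n\sum_{i=1}^ng(U_i)^\top A(U_i)^{-1}X_i\varepsilon_i,\qquad g\in G_m.$$

Then $nE\langle g,\zeta\rangle^2=\langle g,\Omega g\rangle$, so $E\|\zeta\|_2^2\le CC_m/n$.

**Lemma 1.** *Under (C1), (C2) and (C4)–(C6),*

$$\|\tilde\beta-\beta^*\|_\infty=O_p(n^{-2/5}\sqrt{\log n}),\qquad\|\hat\Omega-\Omega\|_\infty=O_p(n^{-1/6}),$$

$$\|Z-\Pi_m\beta^*-\zeta\|_2=O_p(C_m^{3/2}n^{-2/3}).$$

**Proof.** Consider either partition. On a cell $c$ with midpoint $u_c$, put $t(u)=\sqrt{12}N(u-u_c)$ and $z_i=(X_i^\top,t(U_i)X_i^\top)^\top$. Define

$$M_c=\frac Nn\sum_{U_i\in c}z_iz_i^\top,\qquad s_c=\frac Nn\sum_{U_i\in c}z_i\varepsilon_i.$$

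We have $EM_c=\operatorname{diag}\{A(u_c),A(u_c)\}+O(1/N)$ and $\sum_cE\|M_c-EM_c\|^2\le CN^2/n$. Hence

$$\max_c\|M_c-\operatorname{diag}\{A(u_c),A(u_c)\}\|=O_p(n^{-1/6}).\tag{11}$$

On each cell, $\beta^*$ is within $CN^{-2}$ of its tangent at $u_c$. In the basis $(1,t)$, the fitted coefficients differ from those of this tangent by $M_c^{-1}s_c+O_p(N^{-2})$, uniformly in $c$.

Let $N=\lceil n^{1/5}\rceil$, and truncate $z_i\varepsilon_i$ at norm $B=n^{2/5}/\sqrt{\log n}$. By (10), the probability that some term is changed is $O(nB^{-8/3})\to0$. Since $E(\|z_i\varepsilon_i\|^2\mid U_i)\le C$, truncation changes $Es_c$ by $O(1/B)$. Each coordinate of a truncated cell sum has variance $O(n^{4/5})$. Bernstein's inequality and a union bound show that all centered cell sums are $O_p(n^{2/5}\sqrt{\log n})$, uniformly in $c$. This proves the first assertion.

For the same partition, summing variances over cells gives

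$$\max_c\Big|\frac Nn\sum_{U_i\in c}\{\varepsilon_i^2-\sigma^2(U_i)\}\Big|=O_p(N/\sqrt n).$$

The same argument shows that all cell counts are of order $n/N$. By the first assertion, (11) and the Cauchy–Schwarz inequality, replacing errors by residuals changes the cell means of squares by $O_p(n^{-2/5}\sqrt{\log n})$. With (11) and the Lipschitz conditions, this proves the second assertion.

Now let $N=\lceil n^{1/3}\rceil$ and $g\in G_m$, with $\|g\|_2=1$. Put $g_c=N\int_c(g^\top,tg^\top)^\top du$. Then

$$\langle g,\check\beta-\beta^*\rangle=\frac1n\sum_c\sum_{U_i\in c}g_c^\top M_c^{-1}z_i\varepsilon_i+O_p(N^{-2}),$$

uniformly in $g$. Let $\omega_c$ be the oscillation of $g$ on $c$. Since $\int_ct=0$, (11) gives, for $U_i\in c$,

$$|g_c^\top M_c^{-1}z_i-g(U_i)^\top A(U_i)^{-1}X_i|\le O_p(1)\,\|X_i\|\,(n^{-1/6}\|g\|_\infty+\omega_c).$$

The $O_p(1)$ factor depends only on the design. Given the design, the difference between the double sum above and $\langle g,\zeta\rangle$ is thus centered, with variance at most

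$$O_p(n^{-1})\Big(n^{-1/3}\|g\|_\infty^2+N^{-1}\sum_c\omega_c^2\Big)=O_p(C_m^2n^{-4/3})$$

by (6). Summing over an orthonormal basis of $G_m$, which has at most $C_m$ elements, proves the last assertion. □

**Proof of Theorem 1.** Write $\Delta_k=\Delta_k(\beta^*)$ and $D_{m,k}=D_{m,k}(\beta^*)$.

*The exceptional set.* Let $\mathcal E=\mathcal E_1\cup\mathcal E_2$, where

$$\begin{aligned}\mathcal E_1&=\{n\ge3:\ 1/\log n\le n^{2/5}\Delta_k\le2\log n\text{ for some }k\le m_n\},\\ \mathcal E_2&=\{n\ge3:\ 1/\gamma_n\le n^{1/2}D_{m_n,k}\le2\gamma_n\text{ for some }k\le m_n\}.\end{aligned}$$

The sum of $1/n$ over the positive integers in an interval $[y,Ry]$ is at most $1+\log R$. For $n\le x$, each of at most $m_x$ numbers $\Delta_k$ confines $n$ to such an interval, with $R=(2\log^2x)^{5/2}$. Each of at most $m_x^2$ numbers $D_{m,k}$ does so with $R=(2\gamma_x^2)^2$. Hence, for $x\ge16$,

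$$\ell(\mathcal E_1,x)\le8m_x\log\log x,\qquad\ell(\mathcal E_2,x)\le m_x^2(3+4\log\gamma_x).\tag{12}$$

Since $\gamma_x\le\log x$ and $\log\log x\ge1$, this gives (8).

*Selection.* By Lemma 1 and (7), $\|Z-\Pi_m\beta^*\|_2=O_p(\sqrt{C_m/n})$. The triangle inequality for seminorms therefore gives

$$\max_{k\le m}|\Delta_k(\tilde\beta)-\Delta_k|=o_p(n^{-2/5}\log n),\qquad\max_{k\le m}|D_{m,k}(\check\beta)-D_{m,k}|=o_p(\gamma_nn^{-1/2}).$$

Along all $n$, with probability tending to one, $\hat S$ contains $\mathcal T\cap\{1,\dots,m\}$ and

$$\Delta_k\le2n^{-2/5}\log n,\qquad D_{m,k}\le2\gamma_nn^{-1/2}\qquad(k\in\hat S).\tag{13}$$

Outside $\mathcal E$ we have $P(\hat S=S_n)\to1$, where $S_n$ is the nonrandom set

$$S_n=\{k\le m:\ \Delta_k<n^{-2/5}/\log n,\ \ D_{m,k}<n^{-1/2}/\gamma_n\}.\tag{14}$$

*Exact parametric form.* Let $\Sigma=\Pi_m\Omega\Pi_m$ on $G_m$. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$, and $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/6})$. If the columns of $B$ are an orthonormal basis of a subspace $L\subset G_m$, the weighted projection onto $L$ is

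$$T=B(B^\top\Sigma^{-1}B)^{-1}B^\top\Sigma^{-1}.$$

Define $\hat T$ in the same way from $\hat\Sigma$. Uniformly in $L$, we have $\|T\|\le C$ and $\|\hat T-T\|=O_p(n^{-1/6})$. For the subspace in Step 3, $\hat g=\hat TZ$. Since $\hat T$ fixes $L$, (6) yields

$$\|\hat g-\Pi_m\beta^*-T\zeta\|_2\le O_p(C_m^{3/2}n^{-2/3})+O_p(C_m)\max_{k\in\hat S}D_{m,k}.\tag{15}$$

By (13), $\|\hat g-\Pi_m\beta^*\|_2=O_p(\gamma_n^2n^{-1/2})$ along all $n$.

Let $k$ and $I$ be as in part 1. For large $n$, $I_u\subset J_k$ for all $u\in I$. On the event $k\in\hat S$, we then have $a_k^\top\hat Q=0$, and $a_k^\top\hat g$ agrees on $J_k$ with some $\hat\varphi\in F_k$. This gives the two identities in part 1. The bound on $I$ follows from (4) and the equivalence of norms on the fixed space $F_k|_{J_k}$. The last assertion of part 1 is proved together with part 3.

*Part 2.* Let $n\notin\mathcal E$, and let $T$ correspond to the nonrandom space $L_n=G_m\cap\bigcap_{k\in S_n}H_k$. For large $n$ we have $e\in G_m$, so $\theta=\langle e,\Pi_m\beta^*\rangle$. Put $b_n=T^\top e$. By (14), (15) and $C_m/\gamma_n\to0$,

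$$\sqrt n(\hat\theta-\theta)=\sqrt n\langle b_n,\zeta\rangle+o_p(1).$$

The leading term has bounded variance $v_n=\langle b_n,\Omega b_n\rangle$, and $\|b_n\|_\infty\le CC_m$. By (10), its Lyapunov sum of order $8/3$ is $O(C_m^{8/3}n^{-1/3})\to0$. This proves the normal approximation.

We have $b_n-e\perp L_n$ and $\Sigma b_n=T\Sigma e\in L_n$. Therefore

$$v_n=\min\{\langle b,\Omega b\rangle:\ b\in G_m,\ b-e\perp L_n\}.\tag{16}$$

Put $H^{(r)}=\bigcap_{k\in\mathcal T,\,k\le r}H_k$, and take any $b\in L^2$ with $b-e\perp H^{(r)}$. For large $n$, $L_n\subset G_m\cap H^{(r)}$, so $\Pi_mb$ is feasible in (16). Since $\Pi_mb\to b$, we get $\limsup v_n\le\langle b,\Omega b\rangle$. The union of the spaces $(H^{(r)})^\perp$ is dense in $(H^*)^\perp$. Hence $\limsup v_n\le V^*(e)$.

*Part 3.* Fix $u\in(0,1)$, and put $\rho=\hat P(\hat g-\beta^*)$ on $I_u$. For $k\in\hat S$, let $\varphi$ attain the minimum defining $\Delta_k$. Because $\Pi_m$ acts separately on the subintervals,

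$$\|a_k^\top\Pi_m\beta^*-\varphi\|_{L^2(J_k)}\le\Delta_k.$$

The function $a_k1_{J_k}(a_k^\top\hat g-\varphi)$ thus belongs to $G_m$ and has norm at most $\Delta_k+\|\hat g-\Pi_m\beta^*\|_2$. The first two inequalities in (6) give

$$\sup_{I_u}\|\rho\|\le2C_m^2\Big(\max_{k\in\hat S}\Delta_k+\|\hat g-\Pi_m\beta^*\|_2\Big),\qquad\sup_{I_u}\|\rho''\|=O_p(C_m).\tag{17}$$

Put $t_i=(U_i-u)/h$. By Chebyshev's inequality,

$$\frac1n\sum_iK_h(U_i-u)t_i^jX_iX_i^\top\to^p\mu_jA(u),\qquad0\le j\le3,$$

and $\mu_1=\mu_3=0$. For $j=0,1$, let $\eta_j=n^{-1}\sum_iK_h(U_i-u)t_i^jX_i\varepsilon_i$. Then

$$\sqrt{nh}\,\eta_j\to^dN\big(0,\nu_{2j}\sigma^2(u)A(u)\big),$$

since (10) bounds the Lindeberg sum by $O(h^{-1}(nh)^{-1/3})=O(n^{-1/15})$.

The working response in Step 4 is

$$Y_i-X_i^\top\hat P\hat g(U_i)=X_i^\top\hat Q\beta^*(U_i)-X_i^\top\rho(U_i)+\varepsilon_i.$$

Expand $\beta^*$ to second order at $u$, with remainder $o(h^2)$, and solve the normal equations. This gives

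$$\begin{aligned}\hat c-\hat Q\beta^*(u)&=\tfrac12h^2\mu_2\hat Q\beta^{*\prime\prime}(u)+[\hat QA(u)\hat Q]^+\eta_0+r_0,\\ h\{\hat d-\hat Q\beta^{*\prime}(u)\}&=\mu_2^{-1}[\hat QA(u)\hat Q]^+\eta_1+r_1,\end{aligned}\tag{18}$$

where $\|r_0\|+\|r_1\|\le o_p(h^2)+O_p(1)\sup_{I_u}\|\rho\|$. These bounds are uniform over projectors, because the full limiting Gram matrix is positive definite. Equations (13), (17) and (18) prove the last assertion of part 1.

Outside $\mathcal E$, (14), (17) and (7) give

$$\sup_{I_u}\|\rho\|=O_p\{h^2(\log n)^{-1/2}\},\qquad\sup_{I_u}\|\rho''\|=O_p\{(\log n)^{1/4}\}.$$

Taylor's formula with step $h(\log n)^{-3/8}$ then gives $\rho'(u)=O_p\{h(\log n)^{-1/8}\}$. Thus $\rho(u)$, $h\rho'(u)$, $r_0$ and $r_1$ are all $o_p(h^2)$.

With probability tending to one, $\hat Q$ equals the nonrandom projector $Q_n$ obtained from $S_n$. Finitely many true hypotheses with $u\in\operatorname{int}J_k$ determine $Q^*(u)$. For large $n$, each of them belongs to $S_n$ and satisfies $I_u\subset J_k$. The range of $Q_n$ is then contained in that of $Q^*(u)$. Part 3 now follows from (18) and the identity $[QAQ]^+A[QAQ]^+=[QAQ]^+$. □

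**Proof of Theorem 2.** By (13), with probability tending to one along all $n$, $\hat S$ equals $S_n=\mathcal T\cap\{1,\dots,m\}$. On this set $\Delta_k=D_{m,k}=0$, so the preceding proof applies without excluding any $n$. It gives $Q_n=Q^*(u)$ for large $n$.

If $b$ is feasible in (16) and $g\in H^*$, then $\Pi_mg\in L_n$ by (4). Hence $\langle b-e,g\rangle=\langle b-e,\Pi_mg\rangle=0$. Therefore $v_n\ge V^*(e)$, and so $v_n\to V^*(e)$. □

In model (9), let $P_\beta$ denote the law of the sample, and let

$$\Lambda(g)=\exp\Big\{\sum_ig(U_i)\varepsilon_i-\tfrac12\sum_ig(U_i)^2\Big\}$$

be the likelihood ratio of $P_{\beta+g}$ to $P_\beta$. Direct calculation and Pinsker's inequality give

$$E_\beta\{\Lambda(g)\Lambda(\tilde g)\}=\Big(\int_0^1e^{g\tilde g}\Big)^n,\qquad E_\beta|\Lambda(g)-\Lambda(\tilde g)|\le\sqrt n\,\|g-\tilde g\|_2.\tag{19}$$

In particular, for fixed $n$ the probability of any event is continuous in $\beta$. We use the norm $\|g\|_{C^2}=\max_{j\le2}\|g^{(j)}\|_\infty$.

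**Proof of Theorem 3.** Suppose that such an estimator exists. Fix disjoint open intervals $R_1,R_2,\ldots\subset(0,1)$, and put

$$\mathcal X=\Big\{(\beta,u_1,u_2,\dots)\in C^2[0,1]\times\prod_iR_i:\ \beta'(u_i)=\beta''(u_i)=0\text{ for all }i\Big\}.$$

This space is nonempty and completely metrizable. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For a point of $\mathcal X$, subtracting $\{\beta-\beta(u_i)\}\chi((\cdot-u_i)/w)$ makes $\beta$ constant near $u_i$. The $C^2$ norm of this change tends to zero with $w$. We call this operation *flattening at $u_i$*.

For a point of $\mathcal X$ and integers $k\ge1$, $l\ge16$, define

$$\mathcal N_{k,l}=\Big\{n\ge l:\ \max_{i\le k}P_\beta\big(n^{2/5}|\bar\beta_n(u_i)-\beta(u_i)|>l\big)>\tfrac12\Big\}.$$

Let $\mathcal O_{k,l}$ be the interior of the set of points for which $\ell(\mathcal N_{k,l},x)\ge(k/13)\log\log x$ for some $x\ge l$.

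It suffices to show that every $\mathcal O_{k,l}$ is dense. Indeed, Baire's theorem then provides a point lying in all of them. For this point and each fixed $k$, (ii) implies $\mathcal N_{k,l}\subset\mathcal E_\beta$ for all large $l$. Hence $\limsup_x\ell(\mathcal E_\beta,x)/\log\log x\ge k/13$ for every $k$, a contradiction.

Fix $k,l$ and a nonempty open set $\mathcal U_0\subset\mathcal X_0=\mathcal X$.

*Step 1: local uniformity.* For $i=1,\dots,k$ we construct a closed set $\mathcal X_i\subset\mathcal X_{i-1}$ and a nonempty set $\mathcal U_i\subset\mathcal U_{i-1}\cap\mathcal X_i$ that is open in $\mathcal X_i$.

By flattening at $u_i$, find a point of $\mathcal U_{i-1}$ whose function equals a constant $\theta_i$ on a closed interval $I_i^+\subset R_i$ centered at $u_i=:u_i^0$. Let $I_i$ be the middle half of $I_i^+$. Let $\mathcal X_i$ consist of the points of $\mathcal X_{i-1}$ with $\beta=\theta_i$ on $I_i^+$ and $u_i=u_i^0$. Put

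$$\mathcal A_{n,i}(M)=\Big\{n^{2/5}\sup_{I_i}|\bar\beta_n-\theta_i|\le M\Big\}.$$

If this event is not measurable, use its measurable kernel, which is common to all the equivalent laws $P_\beta$. By (i) and (ii), each point of $\mathcal X_i$ satisfies, for some integer $M$,

$$\ell\big(\{n:P_\beta(\mathcal A_{n,i}(M))<3/4\},x\big)\le M\log\log x\qquad\text{for all }x\ge16.\tag{20}$$

For fixed $M$, condition (20) is closed, by (19). Baire's theorem, applied to $\mathcal U_{i-1}\cap\mathcal X_i$, gives a nonempty relatively open $\mathcal U_i$ on which (20) holds with a single $M=M_i$. Write $\mathcal A_{n,i}=\mathcal A_{n,i}(M_i)$.

Fix a base point in $\mathcal U_k$. Choose $\delta\in(0,1)$ so small that $[u_i^0-\delta,u_i^0+\delta]\subset I_i$ for $1\le i\le k$, and that the following holds for $0\le i\le k$. A point of $\mathcal X_i$ lies in $\mathcal U_i$ whenever it is obtained from the base point by moving $\beta$ (in $C^2$ norm) and $u_1,\dots,u_k$ by at most $\delta$ each.

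*Step 2: hiding $k$ bumps.* Let $y$ be large; all limits below are as $y\to\infty$. Put

$$y_i=y^{3^{k-i}},\qquad x=y_1^2,\qquad L=(\log y)^{1/4},\qquad\delta'=\delta/\|\chi\|_{C^2}.$$

We modify the base point in $R_k,R_{k-1},\dots,R_1$, in this order. When $R_i$ is reached, the current point lies in $\mathcal U_i$, so its function $\beta$ satisfies (20).

The range $[y_i,y_i^2]$ contains at least $\lfloor\log y/\log L\rfloor$ disjoint windows $[N,NL)$, whereas $\log\log x\sim\log\log y$. By (20), one of these windows contains a set $W_i$ of integers such that

$$\sum_{n\in W_i}\frac1n=\log L+o(1),\qquad P_\beta(\mathcal A_{n,i})\ge\tfrac34\quad(n\in W_i).$$

Put $w=(L/N)^{1/5}$, so that $L\le nw^5\le L^2$ on $W_i$. Consider $q=\lfloor\delta/w\rfloor$ nonoverlapping bumps

$$g_z=\delta'w^2\chi((\cdot-z)/w)$$

supported in $[u_i^0-\delta,u_i^0+\delta]$. Each has $C^2$ norm at most $\delta$, and $q\ge y^{1/6}$ for large $y$. By (19), uniformly over $n\in W_i$,

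$$E_\beta\Big\{\frac1q\sum_z\Lambda(g_z)-1\Big\}^2\le\frac{e^{4nw^5}}q\le y^{-1/6}e^{4\sqrt{\log y}}\to0.$$

Thus $q^{-1}\sum_zP_{\beta+g_z}(\mathcal A_{n,i})\ge3/4-o(1)$ for $n\in W_i$.

Average this inequality over $W_i$ with weights proportional to $1/n$. For some $z$, the weighted average of $P_{\beta+g_z}(\mathcal A_{n,i})$ is at least $3/4-o(1)$. The set $W_i'\subset W_i$ on which this probability exceeds $3/5$ then carries a fraction at least $3/8-o(1)$ of the weight. So $\sum_{n\in W_i'}1/n\ge\frac13\log L$ for large $y$.

Add this $g_z$ to $\beta$ and move $u_i$ to $z$. The bumps added so far have disjoint supports, so the new point lies in $\mathcal U_{i-1}$.

*Step 3: the final point.* The final point lies in $\mathcal U_0$. Each bump added after the one in $R_i$ has squared $L^2$ norm at most $2L/y_i^3$, while $n\le y_i^2$ on $W_i'$. By (19), the final function still gives $\mathcal A_{n,i}$ probability greater than $1/2$ for all $n\in W_i'$. On this event, for every $u$ in a neighborhood of the new $u_i$,

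$$n^{2/5}|\bar\beta_n(u)-\beta(u)|\ge\delta'L^{2/5}-M_i>l+1.$$

Only finitely many pairs $(n,i)$ are involved. Hence $\bigcup_iW_i'\subset\mathcal N_{k,l}$ throughout a neighborhood of the final point. The sets $W_i'$ are disjoint, so in that neighborhood

$$\ell(\mathcal N_{k,l},x)\ge\frac k{12}\log\log y\ge\frac k{13}\log\log x$$

for large $y$. Thus $\mathcal O_{k,l}$ meets $\mathcal U_0$. □

**Proof of Theorem 4.** (a) Outside $\mathcal E_2$, the selected set equals $\{k\le m:D_{m,k}<n^{-1/2}/\gamma_n\}$ with probability tending to one. The proof of part 2 of Theorem 1 does not use $\Delta_k$, so it applies to this set. By (12) and (7), $\ell(\mathcal E_2,x)=O(\gamma_x)$.

(b) Suppose that $T_n$ exists. Under $P_{\beta,y}$, draw $n$ uniformly from $\{y,\dots,2y\}$ and then draw a sample of size $n$. Put $\xi=\sqrt n\{T_n-\beta(0)\}$. Since $\mathcal E_\beta$ has natural density zero,

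$$\limsup_{y\to\infty}E_{\beta,y}\min(\xi^2,M)\le1/\tau(\beta)\qquad(\beta\in\mathcal B,\ M>0).\tag{21}$$

Fix $\beta_0\in\mathcal B$ with $\tau=\tau(\beta_0)>1/2$, and fix $\delta\in(0,1)$.

*Step 1: efficiency forces linearity at a nearby function.* Choose $C^2$ functions $g_1,g_2,\dots$, compactly supported in $(\tau,1]$, whose span is dense in $L^2(\tau,1)$. Scale them so that

$$\sum_{r\ge1}\|g_r\|_{C^2}\le\delta,\qquad\sum_{r\ge1}|g_r|\le\delta\{\beta_0-\beta_0(0)\}.$$

Put $g_0\equiv\delta$. Draw $\beta=\beta_0+\sum_{r\ge0}t_rg_r$, with the $t_r$ independent and uniform on $[-1,1]$. Every draw lies in $\mathcal B$ and has the same $\tau$. Let $E$ include this prior, and put

$$W=n^{-1/2}\sum_{U_i\le\tau}\{Y_i-\beta(0)\}.$$

Let $g$ be a finite linear combination of the $g_r$ that equals $c$ on $[0,\tau]$. Translation by $g/\sqrt n$ changes the prior by $o(1)$ in total variation. So, for bounded continuous $\phi$,

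$$E\{\phi(\xi-c)\Lambda(g/\sqrt n)\}-E\phi(\xi)\to0\qquad(y\to\infty).$$

By (19) and approximation in $L^2$, this also holds for $g=c1_{[0,\tau]}$. For that $g$, the likelihood ratio equals $\exp\{cW-c^2\tau/2+o_p(1)\}$ and has bounded second moment.

By (21) and the reverse Fatou lemma, $(\xi,W)$ is tight as $y\to\infty$. Any subsequential limit $(\xi_0,W_0)$ satisfies $E\xi_0^2\le1/\tau$, $W_0\sim N(0,\tau)$ and

$$E\{\phi(\xi_0-c)e^{cW_0-c^2\tau/2}\}=E\phi(\xi_0).$$

This is an equality of laws, so $E\{\xi_0e^{cW_0-c^2\tau/2}\}=E\xi_0+c$. Differentiating at $c=0$ gives $E\xi_0W_0=1$. Hence

$$E(\xi_0-W_0/\tau)^2=E\xi_0^2-1/\tau\le0.$$

It follows that $E\min(1,|\xi-W/\tau|)\to0$. Passing to a subsequence of $y$, we find a draw $\beta_1$ for which $\xi-W/\tau\to0$ in $P_{\beta_1,y}$-probability.

*Step 2: linearity permits a bias.* Take $\tau'\in(1/2,\tau)$ and $c>0$, and put

$$\beta_2(u)=\beta_1(u)+cy^{-1/2}(u-\tau')_+^3.$$

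Then $\beta_2\in\mathcal B$, $\tau(\beta_2)=\tau'$ and $\beta_2(0)=\beta_1(0)$. By (19), the likelihood ratio of $P_{\beta_2,y}$ to $P_{\beta_1,y}$ has bounded second moment. So $\xi-W/\tau\to0$ also in $P_{\beta_2,y}$-probability along the subsequence, with $W$ still defined by $\tau$.

Given $n$, under $\beta_2$ the statistic $W$ has mean at least $c(\tau-\tau')^4/4$ and variance $\tau+o(1)$. Take $c$ large, and then $y$ large in the subsequence. We obtain

$$P_{\beta_2,y}(\xi>3)>\tfrac12,\qquad\|\beta_2-\beta_0\|_{C^2}\le3\delta,\qquad\beta_2-\beta_2(0)\ge(1-\delta)\{\beta_0-\beta_0(0)\}.\tag{22}$$

*Step 3: iteration.* For fixed $y$, the first inequality in (22) persists on a $C^2$ neighborhood of $\beta_2$, by (19). Repeat the construction starting from $\beta_2$, and continue in this way with $y_j\to\infty$. Choose the $\delta_j$ summable, and so small that the $C^2$ limit $\beta$ lies in all these neighborhoods.

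The endpoints decrease to some $\tau_\infty\ge1/2$, and $\beta$ is constant on $[0,\tau_\infty]$. Since $\prod_j(1-\delta_j)>0$, the last inequality in (22) gives $\beta>\beta(0)$ on $(\tau_\infty,1]$. Thus $\beta\in\mathcal B$. However,

$$E_{\beta,y_j}\min(\xi^2,9)>9/2>1/\tau_\infty\qquad\text{for every }j,$$

which contradicts (21). Finally, a set with bounded $\ell(\mathcal E,x)$ has natural density zero, by Kronecker's lemma. □
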